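\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathrm i}
\newcommand{\Id}{\mathbf 1}
\newcommand{\Zsd}{\mathbf Z}
\newcommand{\Fsd}{\mathbf F}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Fc}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathrm K}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\d}{\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Borodin--P\'ech\'e processes for directed polymers\\ with arbitrarily many boundary parameters}
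\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the O'Connell--Yor polymer with log-gamma boundary sources and the continuum directed random polymer with $(m,n)$-spiked boundary, for any number of parameters in any position for which the models are defined. We assume that an explicit fluctuation scale tends to infinity. Along subsequences, the rescaled free energy then converges as a process in the endpoint, on an explicit interval, to a Borodin--P\'ech\'e process indexed by a cubic coefficient and two cube-summable sequences. The finite dimensional distributions converge in total variation and with all moments. If the cubic coefficient is positive, the rescaled domain exhausts the line and no further spikes are added later, then the joint law at several times converges to that of the KPZ fixed point started from this process.
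\end{abstract}

\section{Introduction}

Random growth of a one-dimensional interface is modelled by the Kardar--Parisi--Zhang (KPZ) equation \cite{KPZ86}
\[
\partial_T\Fc=\tfrac12\partial_X^2\Fc+\tfrac12(\partial_X\Fc)^2+\xi,
\]
driven by a space-time white noise $\xi$. We always work with its Hopf--Cole solution $\Fc=\ln\Zc$, where $\Zc$ solves the stochastic heat equation
\begin{equation}\label{she}
\partial_T\Zc=\tfrac12\partial_X^2\Zc+\Zc\xi,\qquad \Zc(0,\cdot)=\Zc_0.
\end{equation}
The Feynman--Kac formula writes $\Zc$ as a weighted average over Brownian paths, which makes $\Fc$ the free energy of the continuum directed random polymer (CDRP).

The semi-discrete polymer of O'Connell and Yor \cite{OY01} and the log-gamma polymer \cite{Sep12} are exactly solvable discretizations of the CDRP. They stay solvable when every row and every column has its own parameter, and also when the two are glued together \cite{BCFV15}. Finitely many critical rows deform the GUE Tracy--Widom limit of the free energy into the Baik--Ben Arous--P\'ech\'e distribution \cite{BBP05,BCF14}. Talyig\'as and Vet\H o \cite{TV20} allowed finitely many critical columns as well. They obtained the distribution of Borodin and P\'ech\'e \cite{BP08} as the one-point limit, both for the glued model and for the CDRP with $(m,n)$-spiked boundary. Barraquand, Corwin and Dimitrov \cite{BCD21} proved the analogue for the log-gamma polymer, and their Remark~1.14 raises the case of decaying, growing or random parameters.

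For homogeneous models, process level limits are known. The KPZ equation and the O'Connell--Yor polymer converge to the KPZ fixed point \cite{QS23,Vir20}, and the KPZ equation and the log-gamma polymer converge to the directed landscape \cite{Wu23,Zha25}. At zero temperature, Dimitrov \cite{Dim24} obtained Borodin--P\'ech\'e processes with infinitely many summable parameters from geometric last passage percolation.

This paper treats both models of \cite{TV20} without a homogeneous bulk and without a bound on the number of spikes, and it does so at the level of processes. To each model we attach a scale $\sigma$ and a point $\omega$ of a parameter space, which is compact under a natural normalization. If $\sigma\to\infty$ and $\omega$ converges, then the free energy profile converges to a process $\A_\omega$, uniformly on compact intervals where both are defined (Theorems~\ref{ThmProfile} and \ref{ThmCDRP}). The finite dimensional distributions converge in total variation. By compactness there are no other limits with diverging scale. The parameters of $\A_\omega$ need only be cube-summable. When $\A_\omega$ has a positive cubic coefficient, the domains exhaust the line and the later rows contain no spikes, we also identify the multi-time limit (Theorem~\ref{ThmTime}). Under a mild growth condition on the parameters we get multi-point limits for the inhomogeneous log-gamma polymer (Theorem~\ref{ThmLG}). We give no rates of convergence, and we do not treat bounded $\sigma$.

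The proof first establishes a one-point limit which is uniform in the parameters. For this we compare the polymer with a Laguerre type point process, and we avoid any steepest descent analysis of the positive temperature kernel. The comparison is in the spirit of the identities in \cite{BG16,IMS22,CC24}, and last passage models of the kind that appears were studied in \cite{Joh08}. The passage from one point to the process rests on Vir\'ag's discovery \cite{Vir20}, based on \cite{DW08}, that extra Brownian rows form a separating family of test functions. Tightness comes from log-concavity, an idea used for line ensembles by Wu \cite{Wu24}; see also \cite{BKM24}. The degenerate cases and the multi-time limit use the sandwich argument behind slow decorrelation \cite{BAC11,CFP12}.

Section~\ref{s:results} defines the models and states the results. Section~\ref{s:OY} proves those on the semi-discrete and the log-gamma polymer, apart from the one-point limit, which is proved in Section~\ref{s:onepoint}. The CDRP is treated in Section~\ref{s:CDRP}.

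\section{Models and main results}\label{s:results}

\subsection{The semi-discrete polymer with log-gamma boundary sources}

Let $N\ge1$, $n\ge0$, and let $a\in\R^N$ and $\alpha\in\R^n$ satisfy $\max a<\min\alpha$, where $\min\emptyset=\infty$. Take independent weights $\zeta_{k,l}$, $k\le n$, $l\le N$, such that $e^{-\zeta_{k,l}}$ is gamma distributed with parameter $\alpha_k-a_l$. Let $Z(k,l)$ be the sum of $\exp(\sum_{(i,j)\in\pi}\zeta_{i,j})$ over the up-right lattice paths $\pi$ from $(1,1)$ to $(k,l)$. Independently, take Brownian motions $B_l$ with drifts $a_l$ and put
\[
Z(s,l;\tau,N)=\int_{s=s_{l-1}<s_l<\dots<s_N=\tau}\exp\Big(\sum_{i=l}^N(B_i(s_i)-B_i(s_{i-1}))\Big)\d s_l\cdots\d s_{N-1}.
\]
The partition function and the free energy of the model of \cite{BCFV15,TV20} are
\begin{equation}\label{defZ}
\Zsd(\tau,N)=\sum_{l=1}^NZ(n,l)Z(0,l;\tau,N),\qquad\Fsd(\tau,N)=\ln\Zsd(\tau,N).
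\end{equation}
For $\tau=0$ this is the log-gamma polymer $Z(n,N)$. For $n=0$ we require $\tau>0$ and set $\Zsd(\tau,N)=Z(0,1;\tau,N)$.

The limits are indexed by the following space.

\begin{definition}
Let $\Omega$ be the set of triples $\omega=(\gamma,p,q)$, where $\gamma\ge0$ and $p,q$ are non-increasing non-negative sequences such that the mass
$|\omega|=\gamma+\sum_ip_i^3+\sum_iq_i^3$
lies in $(0,\infty)$. We write $\omega_\nu\to\omega$ if the mass and each $p_i$ and $q_i$ converge. We set $\omega^*=(\gamma,q,p)$ and $\omega+t=(\gamma+t,p,q)$.
\end{definition}

The set $\{|\omega|=1\}$ is compact; it is a copy of the Thoma simplex. Finite or unordered lists are regarded as sequences after sorting them and appending zeros. For $\omega\in\Omega$ and $x\in\R$ let
\begin{equation}\label{defH}
H_{\omega,x}(z)=e^{\gamma z^3/3+xz^2}\prod_i\frac{e^{-p_iz-p_i^2z^2/2}}{1-p_iz}\prod_i(1+q_iz)e^{-q_iz+q_i^2z^2/2}.
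\end{equation}
Put $S=\sum_i(p_i+q_i)$ if $\gamma=0$, and $S=\infty$ otherwise. If $S<\infty$, then
\begin{equation}\label{Hsummable}
H_{\omega,x}(z)=e^{Vz^2-Sz}\prod_i\frac{1+q_iz}{1-p_iz},\qquad V=x+\frac12\sum_i(q_i^2-p_i^2).
\end{equation}
Let $r_*(\omega,x)=-S$ if $S<\infty$ and $V=0$, and $r_*(\omega,x)=-\infty$ in all other cases. For $s>r_*(\omega,x)$ define
\begin{equation}\label{defphi}
\phi_{\omega,x}(s)=\frac1{2\pi\I}\int_{\mathcal C}H_{\omega,x}(z)e^{-sz}\,\d z,\qquad\psi_{\omega,x}=\phi_{\omega^*,-x}.
\end{equation}
The contour $\mathcal C$ is oriented upwards and symmetric about the real axis, which it crosses once, to the left of $1/p_1$. Its upper half eventually follows a ray $c+e^{\I\pi/4}\R_+$. Here $c\in\R$ is arbitrary if $S=\infty$, and satisfies $2cV<s+S$ otherwise. Since $H_{\omega^*,-x}(z)=1/H_{\omega,x}(-z)$, the function $\psi_{\omega,x}$ is the integral of $e^{sw}/H_{\omega,x}(w)$ over a mirror image of such a contour. The kernel is
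\begin{equation}\label{defK}
\K_\omega(x,s;x',s')=-\Id_{x>x'}\frac{e^{-(s-s')^2/(4(x-x'))}}{\sqrt{4\pi(x-x')}}+\int_0^\infty\phi_{\omega,x}(s+t)\psi_{\omega,x'}(s'+t)\,\d t.
\end{equation}
Finally let $I_\omega=(x_-,x_+)$. Here $x_-=-\frac12\sum q_i^2$ if $\gamma=p_1=0$ and $x_-=-\infty$ otherwise, while $x_+=\frac12\sum p_i^2$ if $\gamma=q_1=0$ and $x_+=\infty$ otherwise. This interval always contains $0$, and it equals $\R$ if $\gamma>0$ or $p_1q_1>0$.

\begin{definition}
The Borodin--P\'ech\'e process $\A_\omega$ is the continuous process on $I_\omega$ such that $\A_\omega(x)>r_*(\omega,x)$ almost surely for each $x$, and
\begin{equation}\label{defA}
\PP(\A_\omega(x_i)\le r_i,\ 1\le i\le d)=\det(\Id-\K_\omega)_{L^2(\bigcup_i\{x_i\}\times(r_i,\infty))}
\end{equation}
for $x_1<\dots<x_d$ and $r_i>r_*(\omega,x_i)$. Determinants are understood as Fredholm series. We write $F_{\omega,x}(r)$ for the right-hand side when $d=1$, and set $F_{\omega,x}(r)=0$ for $r\le r_*(\omega,x)$.
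\end{definition}

Existence is part of Theorem~\ref{ThmProfile}. For $\omega=(1,0,0)$ we get the Airy$_2$ process minus $x^2$. For $\gamma=1$ and finite or summable $p,q$ we get, up to shifts, the process of \cite{BP08} or the top curve in \cite{Dim24}. For $\omega=(0,0,(1))$ we get a Brownian motion with drift.

The scaling of the polymer is read off from the function
\begin{equation}\label{defW}
W_\tau(z)=\frac{\tau z^2}2+\sum_{k=1}^n\ln\Gamma(\alpha_k-z)-\sum_{l=1}^N\ln\Gamma(z-a_l).
\end{equation}
Choose any $\theta\in(\max a,\min\alpha)$ and $\sigma>0$. The \emph{parameter} of the model is the point $(0,p,q)\in\Omega$ given by the lists
\begin{equation}\label{lists}
p=\Big(\frac1{\sigma(\alpha_k-\theta+j)}\Big)_{k\le n,\ j\ge0},\qquad q=\Big(\frac1{\sigma(\theta-a_l+j)}\Big)_{l\le N,\ j\ge0}.
\end{equation}
Its mass is $W_\tau'''(\theta)/(2\sigma^3)$. Define $\tau(x)=\tau(0)+2\sigma^2x$ by the equation $W''_{\tau(x)}(\theta)=2\sigma^2x$. The \emph{profile} is
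\begin{equation}\label{defh}
h(x)=\frac{\Fsd(\tau(x),N)-f(x)}\sigma,\qquad f(x)=W'_{\tau(x)}(\theta).
\end{equation}
It is defined when $\tau(x)\ge0$, with strict inequality if $n=0$.

Consider a sequence of models indexed by $\nu$, in which $N,n,a,\alpha,\theta,\sigma$ all depend on $\nu$. We call it \emph{admissible with limit $\omega$} if $\sigma\to\infty$ and the parameters $\omega_\nu$ converge to $\omega=(\gamma,p,q)\in\Omega$. We call it \emph{regular} if, in addition, $\gamma>0$ and $\tau(0)/\sigma^2\to\infty$. The last condition says that the domains of the profiles exhaust $\R$.

\begin{theorem}\label{ThmProfile}
Every $\omega\in\Omega$ is the limit of an admissible sequence with $\tau(0)/\sigma^2\to\infty$, and the process $\A_\omega$ exists. Take any admissible sequence with limit $\omega$, and let $\mathcal J\subset I_\omega$ be a compact interval on which the profiles $h_\nu$ are defined. Then
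\[
h_\nu\Rightarrow\A_\omega\quad\text{in }C(\mathcal J).
\]
For distinct $x_1,\dots,x_d\in\mathcal J$, the vector $(h_\nu(x_i))_{i\le d}$ converges in total variation and with all moments.
\end{theorem}

In the scaling of \cite{TV20}, take $\sigma=c_\kappa N^{1/3}$ and $\theta=\theta_\kappa+c/\sigma$ with $\max b<c<\min\beta$. The sequence is regular with $\gamma=1$, $p_k=1/(\beta_k-c)$ and $q_l=1/(c-b_l)$. The semi-discrete limit theorem of \cite{TV20} is the one-point marginal of this case.

The role of time is played by the number of rows. Let $\mathcal L$ be the directed landscape \cite{DOV22}, independent of $\A_\omega$. The KPZ fixed point started from $\mathfrak h(0,\cdot)=\A_\omega$ is
\[
\mathfrak h(t,y)=\sup_{x\in\R}\big(\A_\omega(x)+\mathcal L(x,0;y,t)\big).
\]

\begin{theorem}\label{ThmTime}
Let $N_0<\dots<N_d$ depend on $\nu$, and let $h^{(i)}_\nu$ be the profile formed from the first $N_i$ rows of one environment, with the same $\theta$ and $\sigma$. Assume that for each $i$ this is a regular sequence with limit $\omega+t_i$, where $0=t_0<\dots<t_d$. Then $(h_\nu^{(i)})_{i\le d}$ converges in law to $(\mathfrak h(t_i,\cdot))_{i\le d}$, uniformly on compact sets.
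\end{theorem}

In the scaling of \cite{TV20} the assumption holds with $N_i=\lfloor(1+t_i)N\rfloor$. The endpoints may also lie in the discrete part.

\begin{theorem}\label{ThmLG}
Let $\tau=0$. Let the sites $(n_j,N_j)$, $j\le d$, depend on $\nu$, and put $n=\max n_j$ and $N=\max N_j$. Assume that the $d$ rectangles with corners $(n_j,N_j)$ and the rectangle with corner $(n,N)$ give admissible sequences with the same $\theta$ and $\sigma$ and the same limit $\omega$. Write $W_{(j)}$ for the function \eqref{defW} of the $j$th rectangle. Assume that $W_{(j)}''(\theta)/(2\sigma^2)\to x_j\in I_\omega$ and that $\ln(1+\max\alpha-\min a)=o(\sigma)$. Then
\[
\Big(\frac{\ln Z(n_j,N_j)-W_{(j)}'(\theta)}\sigma\Big)_{j\le d}\Rightarrow(\A_\omega(x_j))_{j\le d}.
\]
\end{theorem}

\subsection{The CDRP with $(m,n)$-spiked boundary}

Let $b\in\R^m$ and $\beta\in\R^n$ satisfy $\max b<\min\beta$. The $(m,n)$-spiked initial condition of \cite{TV20} is built on one $n\times m$ array of weights $\zeta_{k,l}$ with parameters $\beta_k-b_l$. For $X>0$, $\Zc_0(X)$ is the partition function \eqref{defZ} at time $X$, where the $m$ rows are continued by Brownian motions with drifts $b_l$. For $X<0$, it is the partition function \eqref{defZ} of the transposed array at time $|X|$. Here the $n$ columns are continued by independent Brownian motions with drifts $-\beta_k$, that is, with slopes $\beta_k$ in the variable $X$. We put $\Zc_0=0$ on $X>0$ if $m=0$, and on $X<0$ if $n=0$, except that $\Zc_0=\delta_0$ if $m=n=0$. Let $\Fc=\ln\Zc$, where $\Zc$ solves \eqref{she}.

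In place of \eqref{defW} we use
\begin{equation}\label{defWc}
W_X(z)=\frac{Tz^3}6+\frac{Xz^2}2-\frac{Tz}{24}+\sum_{k=1}^n\ln\Gamma(\beta_k-z)-\sum_{l=1}^m\ln\Gamma(z-b_l).
\end{equation}
Choose $\theta\in(\max b,\min\beta)$ and $\sigma>0$. The parameter of the model is $(T/(2\sigma^3),p,q)$, with the lists \eqref{lists} formed from $\beta$ and $b$. Define $X(x)$ by $W''_{X(x)}(\theta)=2\sigma^2x$. The profile is
\[
h(x)=\frac{\Fc(T,X(x))-W'_{X(x)}(\theta)}\sigma,\qquad x\in\R.
\]

\begin{theorem}\label{ThmCDRP}
Let $T,m,n,b,\beta,\theta,\sigma$ depend on $\nu$. Assume that $\sigma\to\infty$ and that the parameters converge to $\omega=(\gamma,p,q)\in\Omega$. Then $h_\nu\Rightarrow\A_\omega$ uniformly on compact subsets of $I_\omega$, and the finite dimensional distributions converge in total variation and with all moments. If $\gamma>0$ and $0=t_0<\dots<t_d$, then the profiles at the times $T+2\sigma^3t_i$ converge jointly to $(\mathfrak h(t_i,\cdot))_{i\le d}$.
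\end{theorem}

The large time limit of \cite{TV20} is the one-point marginal for fixed $m,n$, with $\sigma=(T/2)^{1/3}$ and boundary parameters of order $1/\sigma$. (Their $\sigma$ is the reciprocal of ours.) For a new example, keep this $\sigma$ and take $\theta=0$, $m=n\to\infty$ with $n=o(T)$, and $\beta_k=-b_k=\sqrt k/\sigma$. The limit has $\gamma=1$ and the non-summable parameters $p_k=q_k=k^{-1/2}$.

Each model has a canonical scaling, for which no convergence of parameters has to be assumed.

\begin{corollary}\label{CorUniform}
For a model of either type with a given endpoint $\tau$ or $X$, let $\theta$ be the unique zero of $W''$ between the two families of parameters, and let $\sigma=(W'''(\theta)/2)^{1/3}$. Let $\omega$ be the parameter of the model. The total variation distance between the law of $h(0)$ and $F_{\omega,0}$ tends to zero as $\sigma\to\infty$, uniformly over all models. For the semi-discrete model, the limit laws of $h(0)$ as $\sigma\to\infty$ are exactly the $F_{\omega,0}$ with $|\omega|=1$.
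\end{corollary}

\section{Scaling limits for the semi-discrete polymer}\label{s:OY}

We first state the ingredients and deduce Theorems~\ref{ThmProfile}--\ref{ThmLG} from them. For random quantities, $o(1)$ means convergence to zero in probability as $\nu\to\infty$. If there is a second parameter $R$, then convergence in the \emph{iterated limit} means that $\lim_R\limsup_\nu$ of the relevant distance is zero.

\begin{lemma}\label{LemKernel}
The integral \eqref{defphi} converges and does not depend on the choice of contour. Moreover:
\begin{enumerate}
\item[(i)] Let $(\omega_\nu,x_\nu)\to(\omega,x)$ and $r>r_*(\omega,x)$. There are $C,\delta>0$ such that for large $\nu$ we have $r>r_*(\omega_\nu,x_\nu)$, and on $\{\Re s\ge r,\ |\Im s|\le\delta\}$ the functions $\phi_{\omega_\nu,x_\nu}$ are analytic, are bounded by $Ce^{-\delta\Re s}$ and converge to $\phi_{\omega,x}$. The same holds for $\psi$.
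\item[(ii)] If $x\in I_\omega$, then neither $\phi_{\omega,x}$ nor $\psi_{\omega,x}$ vanishes identically.
\item[(iii)] If $\gamma>0$, there are $C,\delta>0$ such that $|1-F_{\omega,x}(r-2\delta|x|)|\le Ce^{-\delta r}$ for all $x\in\R$ and $r\ge0$.
\end{enumerate}
\end{lemma}

Conjugate the kernel in \eqref{defA} by the function equal to $e^{-j\delta s/(2d)}$ on the $j$th half-line. By (i), all entries are then bounded by $Ce^{-\delta s/(2d)}$. Hadamard's inequality and dominated convergence show that the determinant is continuous in $\omega$, and for $d=1$ also in $x$. After the half-lines are translated to $(0,\infty)$, the same bound shows that it is real analytic in $(r_1,\dots,r_d)$.

We use the following zero temperature result. Take finite positive lists $p_1,\dots,p_n$ and $q_1,\dots,q_N$, and independent exponential weights with rates $1/p_k+1/q_l$. Let $L(k)$ be the last passage time from $(1,1)$ to $(k,N)$. Let $\omega^k=(0,(p_i)_{i\le k},q)$, let $S^k$ be its value of $S$, and let $x^k$ be the value of $x$ for which $V=0$.

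\begin{theorem}[{\cite[Sections 2 and 4, Theorem 3]{BP08}}]\label{ThmBP}
For $k_1<\dots<k_d$ and $r_i>-S^{k_i}$, the probability that $L(k_i)-S^{k_i}\le r_i$ for all $i$ is given by the determinant \eqref{defA} with two changes. On the $i$th half-line, $\phi$ and $\psi$ are those of $(\omega^{k_i},x^{k_i})$. The heat kernel is replaced by the density at $s-s'$ of $\sum_{k_j<k\le k_i}p_k(e_k-1)$, with independent standard exponentials $e_k$.

If $n=N$, then $L(n)$ has the law of the largest point of the point process on $(0,\infty)$ with density proportional to $\det(e^{-\lambda_j/p_i})\det(e^{-\lambda_j/q_i})$. Shifted by $-S^n$, this process is determinantal on $(-S^n,\infty)$ with kernel $\K_{\omega^n}(x^n,\cdot\,;x^n,\cdot)$.
\end{theorem}

We call this point process the \emph{Laguerre process} of $(p,q)$. Coinciding parameters are understood as limits. The restriction $n\le N$ made in \cite{BP08} is removed by adding entries $q_l$ and letting them tend to zero.

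The next four propositions are the main steps.

\begin{proposition}\label{PropOne}
Take an admissible sequence with limit $\omega$, and let $x_\nu\to x\in I_\omega$ be such that $h_\nu(x_\nu)$ is defined. Then $F_{\omega,x}$ is a continuous distribution function, and $h_\nu(x_\nu)$ converges to it in law.
\end{proposition}

\begin{proposition}\label{PropLC}
For all parameters, the vector $(\Fsd(\tau_i,N))_{i\le d}$ has a log-concave law, and $\Var(\Fsd(\tau',N)-\Fsd(\tau,N))\le|\tau'-\tau|$.
\end{proposition}

For $b\in\R^m$ and independent Brownian motions $\tilde B_i$ with drifts $b_i$, let
\[
g_b(t)=\max_{0=t_0\le\dots\le t_m=t}\sum_{i=1}^m(\tilde B_i(t_i)-\tilde B_i(t_{i-1})).
\]
As a process, $g_b$ has the law of the top eigenvalue of $\mathsf H(t)+t\operatorname{diag}(b)$, where $\mathsf H$ is a Hermitian Brownian motion \cite[Section 3]{AOW19}. In particular its law does not depend on the order of the $b_i$.

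\begin{proposition}\label{PropTest}
Take a regular sequence with limit $\omega$, and let $b\in(-\infty,0)^m$. Add $m$ rows on top, with drifts $\theta+b_i/\sigma$, and put $Y_\nu(x)=(\Fsd(\tau(x),N+m)-f(x))/\sigma$, where $\tau$ and $f$ belong to the first $N$ rows. Let $\omega^b$ be $\omega$ with the entries $1/|b_i|$ added to $q$.
\begin{enumerate}
\item[(i)] $Y_\nu(x)-\sum_i|b_i|^{-1}$ converges in law to $F_{\omega^b,\,x-\frac12\sum_ib_i^{-2}}$.
\item[(ii)] $Y_\nu(x)-\max_{0\le y\le R}(h_\nu(x-y)+g_b(2y))\to0$ in probability in the iterated limit $\nu\to\infty$, $R\to\infty$. Here $g_b$ is formed from the added rows, read backwards from $(\tau(x),N+m)$ and rescaled, so it is independent of $h_\nu$.
\end{enumerate}
\end{proposition}

The last proposition is a one-sided form of \cite[Theorem 2]{Vir20}. We include a proof, which follows the strategy of that paper.

\begin{proposition}\label{PropSep}
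Let $U,U'$ be random continuous functions on $[0,\infty)$. Suppose that for all $m\ge1$ and $b\in(-\infty,0)^m$, with $g_b$ independent of $U$ and $U'$, the variables $\sup(U+g_b)$ and $\sup(U'+g_b)$ are finite and have the same law. Then $U$ and $U'$ have the same law.
\end{proposition}

\begin{lemma}[cf.\ \cite{BAC11,CFP12}]\label{LemSandwich}
Suppose that, in an iterated limit, $X$ and $X'$ converge in law to the same real random variable and $(X-X')_+\to0$ in probability. Then $X-X'\to0$ in probability.
\end{lemma}

\begin{proof}
The bounded variable $D=\arctan X-\arctan X'$ satisfies $\EE D\to0$ and $\EE D_+\to0$. Hence $\EE|D|\to0$, and the claim follows from tightness.
\end{proof}

\paragraph{Tightness.}
We use standard facts on log-concave laws. The class is closed under linear maps and weak limits. The fourth central moment is at most a constant times the squared variance. Weak convergence within the class implies convergence of all moments, and also convergence in total variation if the limit has a density \cite[Proposition 2]{CS10}.

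By Proposition~\ref{PropLC}, the centred profile $\bar h=h-\EE h$ satisfies
\begin{equation}\label{fourth}
\EE|\bar h(x)-\bar h(x')|^4\le C|x-x'|^2
\end{equation}
with a universal $C$. By Proposition~\ref{PropOne}, $\EE h_\nu(x_\nu)$ converges to the mean of $F_{\omega,x}$ whenever $x_\nu\to x$ in $\mathcal J$. So $\EE h_\nu$ converges uniformly on $\mathcal J$, and $h_\nu$ is tight in $C(\mathcal J)$ by Kolmogorov's criterion.

The bound \eqref{fourth} passes to limits of profiles, and in particular to the centred version of $g_b$, which is a zero temperature limit. Kolmogorov's chaining bound gives $\EE\sup_{|x-y|\le R}|\bar h(x)-\bar h(y)|^4\le CR^2$. Summing over dyadic scales, we get for fixed $y$
\begin{equation}\label{growth}
\PP\Big(\sup_{|x-y|\ge R}\frac{|\bar h(x)-\bar h(y)|}{|x-y|}>\varepsilon\Big)\le\frac C{\varepsilon^4R^2}.
\end{equation}

\paragraph{Adding a block of rows.}
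Add rows $N<l\le\hat N$ with $a_l<\theta$ to an admissible sequence, and let $\hat\tau,\hat f,\hat h$ belong to the enlarged model. The block on its own is a model with $n=0$. Suppose that its parameter tends to $(t,0,0)$ with $t>0$. Then it forms a regular sequence, because its value of $\tau(0)/\sigma^2$ is $\sum q_i^2\ge\sum q_i^3/q_1\to\infty$. Put
\[
\mathsf L_\nu(x,y)=\big(\ln Z(\tau(x),N+1;\hat\tau(y),\hat N)-\hat f(y)+f(x)\big)/\sigma.
\]
The function \eqref{defW} is additive in $\tau$ and in the rows. Hence, by reversing time and the order of the rows, $x\mapsto\mathsf L_\nu(x,y)$ has for fixed $y$ the law of the profile of the reversed block at $y-x$. So it is tight. Keep only the paths that leave row $N$ at a time in $\tau(\mathcal J)$, where $\mathcal J$ is a non-degenerate interval as in Theorem~\ref{ThmProfile}. Tightness and Laplace's method give
\begin{equation}\label{super}
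\hat h_\nu(y)\ge\max_{x\in\mathcal J}\big(h_\nu(x)+\mathsf L_\nu(x,y)\big)-o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmProfile}]
\emph{Step 1: a special sequence.} Fix $\omega\in\Omega$ and $\nu\ge1$. Let $p'$ consist of the positive entries among $p_1,\dots,p_\nu$. Let $q'$ consist of the positive entries among $q_1,\dots,q_\nu$ and of $M$ copies of $((\gamma+1/\nu)/M)^{1/3}$. Take $M\ge\nu$ so large that $D=\sum q_i'^2-\sum p_i'^2\ge\nu$. Then $(0,p',q')\to\omega$ as $\nu\to\infty$.

Consider the polymer with $\theta=0$, $\alpha_k=1/(\sigma p'_k)$ and $a_l=-1/(\sigma q'_l)$, and let $\sigma\to\infty$ with $\nu$ fixed. Its parameter tends to $(0,p',q')$, and $\tau(x)/\sigma^2\to2x+D$. By Brownian scaling and Laplace's method, the profile converges to $L'(2x+D)-\sum p_i'-\sum q_i'$. Here $L'(t)$ is the last passage time through exponential weights with rates $1/p'_k+1/q'_l$, followed by Brownian motions with drifts $-1/q'_l$ run for time $t$. If $\sigma$ grows fast enough with $\nu$, we thus obtain an admissible sequence with limit $\omega$ and $\tau(0)/\sigma^2\to\infty$, whose profiles have the same limits as these last passage times.

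Now replace the Brownian part by $\lfloor K^2t\rfloor$ exponential columns with $p$-entry $1/K$, and subtract $\lfloor K^2t\rfloor/K$. By Donsker's theorem the result converges to $L'(t)$ as $K\to\infty$. Apply Theorem~\ref{ThmBP} at the times $t=2x_i+D$, with $K$ growing fast enough with $\nu$. Then $(\omega^{k_i},x^{k_i})\to(\omega,x_i)$. The transition densities are centred gamma densities, which converge to the heat kernels in \eqref{defK} with uniform exponential bounds. By Lemma~\ref{LemKernel}(i) and Hadamard's inequality, the finite dimensional distributions converge to \eqref{defA}. Tightness and Proposition~\ref{PropOne} now show that $\A_\omega$ exists and is the limit of this sequence.

\emph{Step 2: regular sequences.} The profiles are tight in $C(\R)$. Let $h$ be a subsequential limit. By Proposition~\ref{PropTest}, $\sup_{y\ge0}(h(x-y)+g_b(2y))$ is finite, and its law depends only on $\omega$, $b$ and $x$. By Proposition~\ref{PropSep}, applied for every $x$, the law of $h$ depends only on $\omega$. The sequence of Step 1 is regular when $\gamma>0$, so $h$ has the law of $\A_\omega$.

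\emph{Step 3: admissible sequences.} We may enlarge $\mathcal J$ slightly to the right, so assume it is non-degenerate. Fix $\varepsilon>0$ and add a block of rows with drift $\theta-1$. Choose their number, which is of order $\varepsilon\sigma^3$, so that the parameter of the block tends to $(\varepsilon,0,0)$. The enlarged sequence is regular with limit $\omega+\varepsilon$, so $\hat h_\nu\Rightarrow\A_{\omega+\varepsilon}$. By \eqref{super},
\[
\hat h_\nu(x)\ge h_\nu(x)+\mathsf L_\nu(x,x)-o(1),\qquad x\in\mathcal J,
\]
and $\mathsf L_\nu(x,x)$ converges to $\varepsilon^{1/3}$ times a Tracy--Widom variable. In the iterated limit $\nu\to\infty$, $\varepsilon\to0$, both $h_\nu(x)$ and $\hat h_\nu(x)$ converge to $F_{\omega,x}$. By Lemma~\ref{LemSandwich} their difference tends to zero. Since \eqref{defA} is continuous in $\omega$, the finite dimensional distributions of $h_\nu$ converge to those of $\A_\omega$. Tightness gives convergence in $C(\mathcal J)$.

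Finally, \eqref{defA} is real analytic on the set $\prod_i(r_*(\omega,x_i),\infty)$, which carries the whole law. So the limit has a density, and log-concavity gives convergence in total variation and of moments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmTime}]
We use the following form of \cite[Theorem 1.3]{DOV22}, obtained by Brownian scaling. Let $q=(t/m)^{1/3}$, and let $D_m(x,y)+mq$ be the last passage time from time $2x$ to time $2y+mq^2$ across $m$ Brownian motions with drift $-1/q$. Then $D_m\Rightarrow\mathcal L(\cdot,0;\cdot,t)$ uniformly on compact sets as $m\to\infty$.

\emph{Step 1: if $\gamma>0$, then $\mathfrak h(t,y)$ has the law $F_{\omega+t,y}$.} Apply Proposition~\ref{PropTest} with all $b_i=-1/q$ at the point $y+mq^2/2$. It shows that
\[
\sup_{x\le y+mq^2/2}\big(\A_\omega(x)+D_m(x,y)\big)
\]
has the law $F_{\omega^b,y}$, and $\omega^b\to\omega+t$ as $m\to\infty$. It remains to localize the supremum. Lemma~\ref{LemKernel}(iii) gives $\EE\A_\omega(x)\le C-2\delta|x|$. For large $m$, the driftless last passage time across $m$ lines in time $s$ has mean at most $2\sqrt{ms}$, since the means converge and the Tracy--Widom mean is negative. As $2\sqrt{ms}-s/q\le mq$, we get $\EE D_m\le0$. Both processes are tight at $x=y$, and their centred versions obey \eqref{growth}. Hence the supremum over $|x-y|\ge R$ tends to $-\infty$ in probability as $R\to\infty$, uniformly in large $m$. This proves Step 1.

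\emph{Step 2: the block.} Consider the rows $N_{i-1}<l\le N_i$. Their parameter tends to $(t,0,0)$ with $t=t_i-t_{i-1}$. Fix $y_1,\dots,y_k$ and $r_1,\dots,r_k$. We claim that the tight processes $M_\nu(x)=\max_j(\mathsf L_\nu(x,y_j)-r_j)$ converge in law to $\max_j(\mathcal L(x,0;y_j,t)-r_j)$.

Put $m$ new rows with drifts $\theta+b_j/\sigma$, $b_j<0$, underneath the block, and start a polymer in the lowest one at time $\tau(x_0)$. Let $Y_\nu(y)$ be its free energy at $(\hat\tau(y),N_i)$, centred by $\hat f(y)-f(x_0)$ and divided by $\sigma$. Up to convergent deterministic shifts of the argument and the value, $Y_\nu$ is the profile of a regular sequence with limit $(t,0,0)^b$. By Theorem~\ref{ThmProfile}, the limit law of $\max_j(Y_\nu(y_j)-r_j)$ depends on the block only through $t$.

On the other hand, Proposition~\ref{PropTest}(ii) for the reversed block approximates each $Y_\nu(y_j)$ by $\max_{0\le u\le R}(g_b(2u)+\mathsf L_\nu(x_0+u,y_j))$, with the same $g_b$ for all $j$. So for any subsequential limit $M$, the variable $\sup_{u\ge0}(M(x_0+u)+g_b(2u))$ is finite, and its law depends on the block only through $t$. By Proposition~\ref{PropSep} the same is true of the law of $M$. To identify it, take a block of $m$ rows with drift $\theta-1/(\sigma q)$, $q=(t/m)^{1/3}$, where $m\to\infty$ and $\sigma$ grows fast enough. For this block $\mathsf L_\nu$ has the same limit as $D_m$. This proves the claim.

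\emph{Step 3: induction.} Suppose that the profiles up to index $i-1$ converge jointly. They are independent of $\mathsf L_\nu$. Put
\[
X_{\nu,R}(y)=\max_{|x|\le R}\big(h_\nu^{(i-1)}(x)+\mathsf L_\nu(x,y)\big).
\]
Then $\max_j(X_{\nu,R}(y_j)-r_j)=\max_{|x|\le R}(h^{(i-1)}_\nu+M_\nu)$. By Step 2, and by the independent increments and the composition law of $\mathcal L$, the vector $(X_{\nu,R}(y_j))_j$ converges in the iterated limit to $(\mathfrak h(t_i,y_j))_j$, jointly with the earlier profiles. By \eqref{super}, $h^{(i)}_\nu(y)\ge X_{\nu,R}(y)-o(1)$. By Proposition~\ref{PropOne} and Step 1, both sides have the limit law $F_{\omega+t_i,y}$. Lemma~\ref{LemSandwich} allows us to replace $X_{\nu,R}$ by $h_\nu^{(i)}$. Tightness of $h_\nu^{(i)}$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLG}]
To the $n\times N$ rectangle add the block from Step 3 of the proof of Theorem~\ref{ThmProfile}, and a Brownian part. Let $\hat h_\nu$ be the resulting profile, and put $x_{\nu,j}=W_{(j)}''(\theta)/(2\sigma^2)$. For an index $j$ with $n_j=n$ we have $\hat\tau(x_{\nu,j})=\sum_{l>N_j}(\ln\Gamma)''(\theta-a_l)\ge c\varepsilon\sigma^3$. So the enlarged sequence is regular with limit $\omega+\varepsilon$.

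For each $j$, keep only the paths which pass through $(n_j,N_j)$ and $(n_j,N_j+1)$ and then step to the right. If $X_{\nu,j}$ denotes the variable in the theorem, this gives
\[
\hat h_\nu(x_{\nu,j})\ge X_{\nu,j}+\zeta_{n_j,N_j+1}/\sigma+\chi_{\nu,j}.
\]
Here $\chi_{\nu,j}$ is the rescaled free energy of the model formed by the columns $k>n_j$, the rows $l>N_j$ and the Brownian part. By the additivity of \eqref{defW}, it is the profile at $0$ of an admissible sequence with limit $(\varepsilon,0,0)$. So it converges to $\varepsilon^{1/3}$ times a Tracy--Widom variable. Since $\EE e^{-\zeta_{n_j,N_j+1}}\le1+\max\alpha-\min a=e^{o(\sigma)}$, the middle term is at least $-o(1)$. Proposition~\ref{PropOne} applies to $X_{\nu,j}$. By Lemma~\ref{LemSandwich}, $X_{\nu,j}-\hat h_\nu(x_{\nu,j})\to0$ in the iterated limit $\nu\to\infty$, $\varepsilon\to0$. Theorem~\ref{ThmProfile} for $\hat h_\nu$ finishes the proof.
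\end{proof}

We turn to Propositions~\ref{PropLC}--\ref{PropSep}. The Brownian part can be approximated by columns. Append columns with parameter $K+\frac12$. In row $l$, their weights plus $\ln K$ have mean $a_l/K+O(K^{-2})$, variance $1/K+O(K^{-2})$ and fourth moment $O(K^{-2})$. Each vertical step collects one more weight and hence a factor close to $1/K$, which turns the sum over paths into a Riemann sum. By Donsker's theorem,
\begin{equation}\label{donsker}
K^{\lfloor K\tau\rfloor}Z(n+\lfloor K\tau\rfloor,N)\Rightarrow\Zsd(\tau,N)\quad\text{as }K\to\infty,
\end{equation}
locally uniformly in $\tau>0$ and jointly with the original weights.

\begin{proof}[Proof of Proposition~\ref{PropLC}]
The geometric RSK correspondence \cite[Section 3]{OSZ14} maps the log-gamma weights of a rectangle with $N$ rows to an array $(t_{k,l})$ with $t_{k,N}=\ln Z(k,N)$. The density of this array is proportional to $e^{-\mathcal V}$, where
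\[
\mathcal V(t)=\ell(t)+e^{-t_{1,1}}+\sum_{k\ge2,\,l\ge1}e^{t_{k-1,l}-t_{k,l}}+\sum_{k\ge1,\,l\ge2}e^{t_{k,l-1}-t_{k,l}}
\]
and $\ell$ is linear. The function $\mathcal V$ is strictly convex, so \eqref{donsker} gives log-concavity.

Let $0<\tau<\tau'$. In the approximation \eqref{donsker}, let $\Delta_k=t_{k,N}-t_{k-1,N}$, where $k$ runs over the $L=\lfloor K\tau'\rfloor-\lfloor K\tau\rfloor$ columns between the two times. The limit in \eqref{donsker} is continuous and positive. Hence the convex set $E=\{\Delta_k\le\varepsilon-\ln K\text{ for all these }k\}$ has probability tending to one. On $E$, the Hessian of $\mathcal V$ is at least the quadratic form
\[
Ke^{-\varepsilon}\sum\Delta_k^2\ge Ke^{-\varepsilon}L^{-1}\Big(\sum\Delta_k\Big)^2.
\]
The Brascamp--Lieb inequality \cite{BL76} gives $\Var(\sum\Delta_k\mid E)\le e^\varepsilon L/K$. Let $K\to\infty$, use Fatou's lemma, and let $\varepsilon\to0$. The case $\tau=0$ follows by continuity.
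\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropTest}]
The $i$th new row adds to \eqref{lists} the entry $1/|b_i|$ and further entries of total mass $O(\sigma^{-3})$. It changes $W'(\theta)/\sigma$ by $|b_i|^{-1}+o(1)$, and $W''(\theta)/(2\sigma^2)$ by $-\frac12b_i^{-2}+o(1)$. So (i) follows from Proposition~\ref{PropOne}.

For (ii), put $s_0=\tau(x-R)$ and $s_1=\tau(x)$. Splitting the paths according to their row at time $s_0$ gives
\[
\Zsd(s_1,N+m)=\int_{s_0}^{s_1}\Zsd(s,N)Z(s,N+1;s_1,N+m)\,\d s+\sum_{i=1}^m\Zsd(s_0,N+i)Z(s_0,N+i;s_1,N+m).
\]
Apply the map $Z\mapsto(\ln Z-f(x))/\sigma$ to each of the $m+1$ terms. Note that $f(x)-f(x-y)=2\sigma^2y\theta$ cancels the drift $\theta$ of the new rows. By tightness and Laplace's method, the first term gives the maximum in (ii) up to $o(1)$. This maximum is at least $h_\nu(x)$.

In the $i$th term of the sum, the first factor is covered by (i) at the point $x-R$, with $b_1,\dots,b_i$. By Lemma~\ref{LemKernel}(iii), its limit is bounded above in probability, uniformly in $R$. The second factor converges to a Brownian last passage time over time $2R$ with negative drifts, which tends to $-\infty$ as $R\to\infty$. So the sum is negligible in the iterated limit.
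\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropSep}]
The case $m=1$ shows that $U$ and $U'$ are at most $C(1+t)$ with a random $C$.

Let $b_1<\dots<b_m<0$. By time inversion of $\mathsf H$, the process $g_b(t)$ has the law of $t\lambda_{\max}(\operatorname{diag}(b)+\mathsf H(1/t))$. Take a uniform Gelfand--Tsetlin pattern with top row $b$, and let $\eta_k$ be the largest entry of its $k$th row. Warren's interlacing Brownian motions started from this pattern have as top row a Dyson Brownian motion started from $b$ \cite{War07}, \cite[Section 3]{AOW19}. The largest entries of the rows form a system of one-sided reflected Brownian motions, so the last of them equals $\max_k(\eta_k+\Lambda_k(\cdot))$. Here $\Lambda_k$ is the driftless last passage time across the lines $k,\dots,m$. Hence $g_b$ has the law of
\[
g^\eta(t)=\max_k(\eta_kt+\tilde\Lambda_k(t)),\qquad\tilde\Lambda_k(t)=t\Lambda_k(1/t),
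\]
with $\eta$ independent of $\Lambda$. Each process $\tilde\Lambda_k$ has the law of $\Lambda_k$, and $\tilde\Lambda_k$ is non-increasing in $k$.

Fix $M\in\R$. For deterministic $\eta$ let $D(\eta)=\PP(\sup(U+g^\eta)\le M)-\PP(\sup(U'+g^\eta)\le M)$. Let $\mathcal I_mD(b)$ be the Lebesgue integral of $D(\eta)$ over the patterns with top row $b$. By assumption it vanishes. We show by induction on $m$ that $\mathcal I_mD=0$ almost everywhere implies $D=0$ almost everywhere on $\{\eta_1<\dots<\eta_m<0\}$. The case $m=1$ is trivial. For $m>1$, $\mathcal I_mD(b)$ is the integral of $\mathcal I_{m-1}[D(\cdot,b_m)]$ over the box $\prod_{i<m}(b_i,b_{i+1})$, so it is continuous in $b_1,\dots,b_{m-1}$. Take differences successively in $b_1,b_2,\dots,b_{m-1}$. This shows that, for almost every $b_m$, the integral of $\mathcal I_{m-1}[D(\cdot,b_m)]$ vanishes over every box $\prod_{i<m}(b_i,b_i')$ with $b_1<b_1'<b_2<\dots<b_{m-1}'<b_m$. So the integrand vanishes almost everywhere, and the induction hypothesis applies.

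Now fix $0<t_1<\dots<t_d$ and $r_1,\dots,r_d$, and let $M$ be large. Put $n_j=\lfloor M^2/t_j\rfloor$, $m=n_1$, $k_j=m-n_j+1$ and $k_{d+1}=m+1$. Let $\eta_k=-n_j/(M-r_j)$ for $k_j\le k<k_{j+1}$. This sequence is negative and non-decreasing, and
\[
g^\eta(t)-M=\max_j\Big(-r_j-|\eta_{k_j}|\Big(\sqrt t-\frac{M-r_j}{\sqrt{n_j}}\Big)^2+E_j(t)\Big),\qquad E_j(t)=\tilde\Lambda_{k_j}(t)-2\sqrt{n_jt}.
\]
As $M\to\infty$, $E_j(1)\to0$ in $L^1$ by the Tracy--Widom limit and log-concavity. Brownian scaling, \eqref{fourth} and \eqref{growth} then give $\sup_t|E_j(t)|/(1+t)\to0$ in probability. Move each $\eta_k$ by at most $1/M$ so that $D(\eta)=0$. This changes $g^\eta(t)$ by at most $t/M$. Since $|\eta_{k_j}|\to\infty$ and $(M-r_j)/\sqrt{n_j}\to\sqrt{t_j}$, we obtain
\[
\sup(U+g^\eta)-M\to\max_j(U(t_j)-r_j)
\]
in probability, and likewise for $U'$. So the distribution functions of $(U(t_j))_j$ and $(U'(t_j))_j$ agree at their common continuity points.
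\end{proof}

\section{One-point limit for arbitrary parameters}\label{s:onepoint}

It remains to prove Proposition~\ref{PropOne} and Lemma~\ref{LemKernel}. The link to zero temperature is the next proposition. Call a log-gamma polymer \emph{balanced} if $n=N\ge9$ and, after a common shift of all its parameters,
\begin{equation}\label{balanced}
\sum_{k=1}^N(\alpha_k+a_k)=0,\qquad\frac2N\le\delta:=-\frac{\max a+\min\alpha}2<\frac{\min(1,\min\alpha-\max a)}8.
\end{equation}

\begin{proposition}\label{PropIdentity}
Assume \eqref{balanced} with $n=N\ge9$. Let $\lambda^{(J)}$ be the Laguerre process of the lists $(1/(\alpha_k+j))$ and $(1/(j-a_k))$, where $k\le N$ and $0\le j<J$. Then for $u>0$,
\[
\EE e^{-uZ(N,N)}=\lim_{J\to\infty}\EE\prod_i\frac1{1+uJ^{-2N}e^{\lambda_i^{(J)}}}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{PropOne}]
Write $P_\nu(r)=\PP(h_\nu(x_\nu)\le r)$, $F=F_{\omega,x}$ and $r_*=r_*(\omega,x)$. Steps 1--4 show that $P_\nu(r)\to F(r)$ for $r>r_*$.

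\emph{Step 1: two approximations.} The first is \eqref{donsker}, with $c_K=\lfloor K\tau\rfloor\ln K$. The second makes a log-gamma polymer balanced. Fix $\delta$ satisfying the upper bound in \eqref{balanced}. Add $n'\ge1$ columns with parameter $K$ and $N'\ge1$ rows with parameter $-K'$, so as to form a square of side at least $\max(9,2/\delta)$. Choose $K'$ so that the average of all parameters is $(\max a+\min\alpha)/2+\delta$. Then $K'$ is of order $K$, and the model is balanced for large $K$.

As $K\to\infty$, paths that avoid $(n,N)$ use more than $n'+N'$ new sites and are negligible. The others contribute $Z(n,N)K^{-n'}K'^{-N'}(1+o(1))$, because $K^{-i}K'^{-j}$ solves the partition function recursion with boundary weights $1/K$, $1/K'$ and bulk weights $1/(K+K')$. Here we put $c_K=n'\ln K+N'\ln K'$.

In both cases the free energy plus $c_K$ converges in law to the original one, $W'+c_K$ converges near $\theta$ to the original $W'$, and the new entries of \eqref{lists} tend to zero. So the parameter, the value $W''(\theta)/(2\sigma^2)$ and the law of the rescaled free energy all converge. By the first approximation and a diagonal argument, we assume from now on that $\tau(x_\nu)=0$. The second approximation and Proposition~\ref{PropIdentity} also show that the law of $Z(n,N)$ is symmetric in $a$ and in $\alpha$.

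\emph{Step 2: upper bound.} For each $\nu$, pass to a close balanced model and then take $J$ large. The Laguerre process is unchanged by a common shift of $a$ and $\alpha$. So $\lambda^{(J)}/\sigma$ is the Laguerre process of the lists \eqref{lists} truncated at $j<J$. The sum $S$ of these lists satisfies $\sigma S=2N\ln J+W'(\theta)+o(1)$ as $J\to\infty$. Put $\lambda_i=\lambda_i^{(J)}/\sigma-S$, with $\lambda_1$ the largest point. Proposition~\ref{PropIdentity} with $u=e^{-W'(\theta)-\sigma r}$ and a diagonal argument give
\begin{equation}\label{compare}
\EE\exp\big(-e^{\sigma(h_\nu(x_\nu)-r)}\big)-\EE\prod_i\frac1{1+e^{\sigma(\lambda_i-r)}}\to0.
\end{equation}
One choice of $K$ and $J$ serves for all $r$, since both terms are continuous distribution functions in $r$. The parameters of the truncated lists converge to $\omega$, and the point $\frac12\sum(p_i^2-q_i^2)$ where $V=0$ converges to $x$. By Theorem~\ref{ThmBP} and Lemma~\ref{LemKernel}, $\PP(\lambda_1\le r)\to F(r)$. The product in \eqref{compare} is at most $\Id_{\lambda_1\le r+\eta}+e^{-\sigma\eta}$ for every $\eta>0$. Since $F$ is continuous on $(r_*,\infty)$, we get $\limsup P_\nu(r)\le F(r)$.

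\emph{Step 3: lower bound for thick sequences.} Call the sequence \emph{thick} if the entries of \eqref{lists} which are at most $1/\sigma$ have mass at least some $\varepsilon>0$ independent of $\nu$. Put $t=(2|\omega|)^{-1/3}$. We show that for a thick sequence, with $\nu$ large and then $J$ large,
\begin{equation}\label{expmoment}
\EE\sum_ie^{t\lambda_i}\le C
\end{equation}
with $C$ independent of $\nu$. This suffices. Indeed, on $\{\lambda_1\le r-\eta\}$ the product in \eqref{compare} is at least $1-e^{-(\sigma-t)\eta}\sum_ie^{t(\lambda_i-r)}$, so $\liminf P_\nu(r)\ge F(r)$.

Let $c$ run over the reciprocals of the entries of both truncated lists. All of them are at least $t$ for large $\nu$. Put $\mathsf R(z)=\prod(1+q_iz)/\prod(1-p_iz)$, which is bounded at infinity because the lists have equal length. The density of the points $\lambda_i+S$ at $s>0$ is
\[
\frac1{(2\pi\I)^2}\oint\d w\oint\d z\,\frac{\mathsf R(z)}{\mathsf R(w)}\frac{e^{s(w-z)}}{z-w}.
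\]
Here $z$ goes clockwise around the $1/p_i$ within $\Re z>t/2$, and $w$ goes anticlockwise around the $-1/q_i$ within $\Re w<-t/2$. Integrate against $e^{t(s-S)}$, and evaluate the $z$-integral by the residues at $w$ and $w+t$. Then shift $w$ by $t/2$ and open its contour to the imaginary axis. This gives
\[
\EE\sum_ie^{t\lambda_i}=\frac1{2\pi t}\int_\R\big(Q(\I y)-e^{-tS}\big)\d y,\qquad Q(w)=e^{-tS}\frac{\mathsf R(w+t/2)}{\mathsf R(w-t/2)},
\]
where we used $Q(w)-e^{-tS}=O(w^{-2})$. It is enough to bound $\int(|Q(\I y)|-e^{-tS})\d y$ from above. We have
\begin{equation}\label{logQ}
\ln|Q(\I y)|=\sum_c\Big(\int_{-t/2}^{t/2}\frac{(c+u)\,\d u}{(c+u)^2+y^2}-\frac tc\Big)\le1-\frac t4\sum_c\frac{y^2}{c(c^2+y^2)},
\end{equation}
because the value at $y=0$ is at most $\sum(t/c)^3\le1$, and $c+u\le3c/2$. For $d\ge1$, comparison with an integral gives
\[
\sum_{j\ge0}\frac{Y^2}{(d+j)((d+j)^2+Y^2)}\ge\frac12\ln\Big(1+\frac{Y^2}{d^2}\Big)\ge\frac{\ln(1+Y^2)}{2d^2}\ge\frac{\ln(1+Y^2)}4\sum_{j\ge0}(d+j)^{-3}.
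\]
Use this with $Y=y/\sigma$ for every row and column, keeping the terms with $c\ge\sigma$. For $Y^2\le J$, truncation at $J$ changes the left-hand side by $O(1/J)$. Moreover $|Q(\I y)|$ decreases in $|y|$. Hence, for large $J$ and with $\kappa=t\varepsilon/16$,
\[
|Q(\I y)|\le e^2\big(1+\min(y^2/\sigma^2,J)\big)^{-\kappa\sigma^2}.
\]
The integral of this bound over $|y|\le\sigma\sqrt J$ is bounded uniformly in large $\nu$. Its integral over $\sigma\sqrt J\le|y|\le J^2$ tends to zero as $J\to\infty$, once $\kappa\sigma^2>2$. For $|y|\ge J^2$, the equality in \eqref{logQ} gives $|Q(\I y)|-e^{-tS}\le C_\nu e^{-tS}J^2/y^2$. The integral of this tends to zero as well, because $S\to\infty$ with $J$. This proves \eqref{expmoment}.

\emph{Step 4: lower bound in general.} If no $a_l$ or $\alpha_k$ is within distance $1$ of $\theta$, the sequence is thick. By passing to subsequences we may therefore assume that one of them is. Say it belongs to a row; a column is treated in the same way. By the symmetry noted in Step 1 we may take it to be $a_N$.

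Add $M$ columns with parameter $\theta+1$ and $M$ rows with parameter $\theta-1$, with $M$ chosen so that the added mass tends to $\varepsilon$. This does not change $W''(\theta)$. The enlarged sequence is thick with limit $\omega+\varepsilon$. The new $M\times M$ corner on its own is thick with limit $(\varepsilon,0,0)$ and $x=0$. By Steps 2 and 3, its rescaled free energy $\chi_\nu$ converges to $\varepsilon^{1/3}$ times a Tracy--Widom variable. Keep only the paths through $(n,N)$, $(n+1,N)$ and $(n+1,N+1)$. The weight at $(n+1,N)$ has parameter in $[1,2]$. So the enlarged rescaled free energy is at least $h_\nu(x_\nu)+\chi_\nu-o(1)$, and for $0<\eta<r-r_*$,
\[
\liminf P_\nu(r)\ge F_{\omega+\varepsilon,x}(r-\eta)-F_{\rm GUE}\big(-\eta\varepsilon^{-1/3}/2\big).
\]
Let $\varepsilon\to0$ and then $\eta\to0$.

\emph{Step 5: no mass is lost.} On $(r_*,\infty)$ the function $F$ is continuous and non-decreasing, and it tends to $1$ by Lemma~\ref{LemKernel}(i). We must show that $F(r)\to0$ as $r\downarrow r_*$.

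Suppose first that $r_*=-\infty$. The functions $P_\nu$ are log-concave by Proposition~\ref{PropLC}, hence so is $F$. It therefore suffices to exclude $F\equiv1$. In that case the number of points $\lambda_i>r$ tends to zero in probability. Its second moment is bounded by Lemma~\ref{LemKernel}(i), so its mean tends to zero. The limit of the mean is $\int_r^\infty(s-r)\phi_{\omega,x}(s)\psi_{\omega,x}(s)\d s$. If this vanishes for all $r$, then $\phi_{\omega,x}\psi_{\omega,x}\equiv0$. By analyticity this contradicts Lemma~\ref{LemKernel}(ii).

If $r_*$ is finite, then $x\in I_\omega$ forces $p_1q_1>0$. Apply Theorem~\ref{ThmBP} to finite truncations of $\omega$, and bound the last passage time from below by its first weight. In the limit this gives $F(r)\le(1/p_1+1/q_1)(r-r_*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropIdentity}]
Put $\Phi(z)=\prod_k\Gamma(\alpha_k-z)/\Gamma(z-a_k)$ and $\Phi_\tau(z)=e^{\tau z^2/2}\Phi(z)$. By \eqref{balanced} we have $\max a<-5\delta$ and $\min\alpha>3\delta$. By Stirling's formula,
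\begin{equation}\label{stirling}
|\Phi(z)|\asymp|\Im z|^{-2N\Re z}
\end{equation}
as $|\Im z|\to\infty$ with $\Re z$ bounded. Recall that $2N\delta\ge4$.

\emph{Step 1: vertical contours.} We show that $\EE e^{-uZ(N,N)}=\det(\Id+\K_0)_{L^2(-\delta+\I\R)}$ for the measure $\d v/(2\pi\I)$, where
\begin{equation}\label{vertical}
\K_0(v,v')=-\frac1{2\pi\I}\int_{\delta+\I\R}\frac{\pi u^{z-v}}{\sin\pi(z-v)}\frac{\Phi(z)}{\Phi(v)}\frac{\d z}{z-v'}.
\end{equation}
We start from \cite[Theorem 2.1]{BCFV15}. It is pointed out in \cite[Section 2]{BCD21} that this theorem requires $\min\alpha-\max a>1$. We therefore assume first that $\min\alpha-\max a>4$.

Let $\mathcal C_0$ consist of the two rays from $-\delta$ at the angles $\pm7\pi/8$. For $\tau>0$ the theorem states that $\EE e^{-u\Zsd(\tau,N)}=\det(\Id+\K_\tau)_{L^2(\mathcal C_0)}$. The kernel $\K_\tau$ is \eqref{vertical} with $\Phi_\tau$ in place of $\Phi$ and with a different $z$-contour. That contour is vertical outside a compact set, has $\mathcal C_0$ on its left, and has $v+1,v+2,\dots$ and the $\alpha_k$ on its right. Move it to a vertical line $\Re z=\eta$, where $\eta\in[\delta,2\delta]$ has distance at least $\delta/2$ from $\Re v+\mathbb Z$. Then $\K_\tau(v,v')$ is the integral over this line plus
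\[
\sum_{k\ge1:\ \Re v+k<\eta}\frac{(-u)^k}{v+k-v'}\frac{\Phi_\tau(v+k)}{\Phi_\tau(v)}.
\]

Let $v,v'$ lie in the closed region between $\mathcal C_0$ and $-\delta+\I\R$, with $v'-v$ at a fixed positive distance from the positive integers. The functional equation of $\Gamma$ gives $|\Phi(v+1)/\Phi(v)|\le|\Im v|^{-2N}$. This bounds the residues. It also reduces the estimate of $u^{-v}/\Phi(v)$ to the strip $-1-\delta<\Re v\le-\delta$, where \eqref{stirling} applies. For $\tau=0$ the kernel is therefore bounded by $C(1+|v|)^{-4}$. On $\mathcal C_0$ the same bound holds uniformly in $\tau\le1$, because $\Re(z^2-v^2)$ is bounded above both on the line and at the residues. By Hadamard's inequality we may let $\tau\to0$.

Let $\mathcal C_R$ consist of the segment from $-\delta-\I R$ to $-\delta+\I R$, continued by rays at the angles $\pm7\pi/8$. If $R'-R$ is small enough, then any $v,v'$ between $\mathcal C_R$ and $\mathcal C_{R'}$ satisfy the distance condition above. So in each term of the Fredholm series we can move the variables one at a time from $\mathcal C_R$ to $\mathcal C_{R'}$. Hence the determinant does not depend on $R$, and $R\to\infty$ gives \eqref{vertical}.

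To remove the assumption on the gap, replace $(\alpha_k,a_k)$ by $(\alpha_k+c,a_k-c)$. This preserves \eqref{balanced} for $c\ge0$, and the identity holds for $c>2$. Its left-hand side is an integral against gamma densities and is analytic in $\Re c>-\delta$. So is the right-hand side, because \eqref{stirling} holds locally uniformly in $c$. Hence the identity holds at $c=0$.

\emph{Step 2: a kernel on the real line.} Put $\Theta(s)=ue^s/(1+ue^s)$. In \eqref{vertical} insert
\[
\frac{\pi u^{z-v}}{\sin\pi(z-v)}=\int_\R\Theta(s)e^{-(z-v)s}\d s,\qquad\frac1{z-v'}=\int_0^\infty e^{-(z-v')t}\d t.
\]
All cyclic integrals of the kernel converge absolutely. By Fubini's theorem the determinant equals $\det(\Id-\mathsf B\mathsf A^{\mathsf T})_{L^2(\R)}$. The operators $\mathsf A,\mathsf B\colon L^2(\R_+)\to L^2(\R)$ have the kernels $\sqrt{\Theta(s)}A(s+t)$ and $\sqrt{\Theta(s)}B(s+t)$, where
\[
B(s)=\frac1{2\pi\I}\int_{\delta+\I\R}\Phi(z)e^{-sz}\d z,\qquad A(s)=\frac1{2\pi\I}\int_{-\delta+\I\R}\frac{e^{sw}}{\Phi(w)}\d w.
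\]
By Plancherel's theorem, the Hilbert--Schmidt norm satisfies
\begin{equation}\label{HS}
\|\mathsf B\|_2^2=\int B(s)^2\ln(1+ue^s)\d s\le C\int B(s)^2e^{2\delta s}\d s=\frac C{2\pi}\int|\Phi(\delta+\I y)|^2\d y,
\end{equation}
and similarly for $\mathsf A$.

\emph{Step 3: truncation.} Put
\[
\Phi^J(z)=J^{-2Nz}\prod_k\prod_{j<J}\frac{z-a_k+j}{\alpha_k+j-z}=\Phi(z)J^{-2Nz}\prod_k\frac{\Gamma(J+z-a_k)}{\Gamma(J+\alpha_k-z)}.
\]
By Theorem~\ref{ThmBP}, the expectation on the right-hand side of the proposition is a determinant of the same form as in Step 2, restricted to $s>-2N\ln J$. In it, $B$ is replaced by a sum of residues $B^J$, which we set to zero for $s<-2N\ln J$. By partial fractions,
\[
\int B^J(s)e^{sz}\d s=\Phi^J(z)-(-1)^{NJ}J^{-2Nz}.
\]
Let $z=\delta+\I y$. By \eqref{balanced} and Stirling's formula, $\Phi^J\to\Phi$ pointwise and $|\Phi^J(z)|\le C((1+|y|)^{-1}+J^{-1})^4$. For $|y|\ge J^3$, the product formula bounds the transform of $B^J$ by $CJ^{-2}/|y|$. So this transform converges to $\Phi$ in $L^2(\delta+\I\R)$. The estimate \eqref{HS}, applied to $B^J-B$, gives convergence in Hilbert--Schmidt norm. The same argument works for $A$, and the determinants converge.
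\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemKernel}]
Let $\mu_\omega=\gamma\delta_0+\sum p_i^3\delta_{p_i}+\sum q_i^3\delta_{-q_i}$. Since $p_i^3,q_i^3\le|\omega|/i$, convergence in $\Omega$ implies weak convergence of these measures. We have $S=\int u^{-2}\mu_\omega(\d u)$ and
\[
(\ln H_{\omega,x})'(z)=2xz+\int\frac{z^2}{1-uz}\mu_\omega(\d u).
\]

(i) Let $\mathsf e=e^{\I\pi/4}$ and $z=c+\mathsf ey$, so that $\Re(\mathsf ez)=c/\sqrt2$. Then
\begin{equation}\label{slope}
\frac\d{\d y}\ln|H_{\omega,x}(z)e^{-rz}|=\frac{2xc-r}{\sqrt2}+\int\frac{\Re(\mathsf ez^2)-uc|z|^2/\sqrt2}{|1-uz|^2}\mu_\omega(\d u).
\end{equation}
Take $\varepsilon>0$ with $\varepsilon|c|\le1/4$ such that $\pm\varepsilon$ are not atoms of $\mu_\omega$. As $y\to\infty$ we have $\Re(\mathsf ez^2)/|z|^2\to-1/\sqrt2$. So for $|u|\le\varepsilon$ and large $y$, the integrand is at most $-\frac12(|z|^{-1}+|u|)^{-2}$, and this bound decreases with $|z|$. On bounded subsets of $|u|>\varepsilon$, the integrand converges uniformly to $-(c/u+1/u^2)/\sqrt2$.

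Now write \eqref{slope} for $(\omega_\nu,x_\nu)$, take the supremum over $y\ge y_0$, and let $\nu\to\infty$ and then $y_0\to\infty$. The upper limit is at most
\[
\frac{2xc-r}{\sqrt2}-\frac1{\sqrt2}\int_{|u|>\varepsilon}\Big(\frac cu+\frac1{u^2}\Big)\mu_\omega(\d u)-\frac12\int_{|u|\le\varepsilon}\frac{\mu_\omega(\d u)}{u^2}.
\]
This is $-\infty$ if $S=\infty$. Otherwise it tends to $(2cV-r-S)/\sqrt2$ as $\varepsilon\to0$. So for every allowed $c$ the integrand of \eqref{defphi} decays exponentially along the ray, uniformly in large $\nu$ and locally uniformly in $c$. For a constant sequence this proves convergence of the integral and independence of the contour.

If $S_\nu<\infty$, then by \eqref{Hsummable} the slope \eqref{slope} for $\omega_\nu$ tends to $(2cV_\nu-r-S_\nu)/\sqrt2$. This must be negative for large $\nu$. Hence $c$ is allowed for $\omega_\nu$ too, and $r>r_*(\omega_\nu,x_\nu)$. We can thus use one contour, lying in a half-plane $\Re z\ge\delta>0$, for all large $\nu$. Dominated convergence gives (i), after decreasing $\delta$ if necessary.

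(ii) Suppose that $\phi_{\omega,x}\equiv0$. Fix $r>r_*(\omega,x)$ and a simple contour $\mathcal C$ in $\Re z\ge\delta$ as above. Put $G(z)=H_{\omega,x}(z)e^{-rz}$ and
\[
C(w)=\frac1{2\pi\I}\int_{\mathcal C}\frac{G(z)}{z-w}\d z.
\]
For $\Re w<\delta$ we have $C(w)=\int_0^\infty e^{wt}\phi_{\omega,x}(r+t)\d t=0$. So $C$ vanishes to the left of $\mathcal C$, and by the jump relation $G=-C$ to its right. Hence $G$ has no poles, which means $p=0$, and $G(z)\to0$ as $z\to+\infty$. But for $p=0$, monotone convergence gives $z^{-2}\ln G(z)\to x+\frac12\int|u|^{-1}\mu_\omega(\d u)$. This limit lies in $(0,\infty]$ for $x\in I_\omega$, a contradiction. The claim for $\psi$ follows from $I_{\omega^*}=-I_\omega$.

(iii) Transposing the kernel gives $F_{\omega,x}=F_{\omega^*,-x}$, so we may assume $x=-R\le0$. Take $2\delta<\min(1/p_1,1/q_1)$. For $\phi$ use the rays from $2\delta$ at the angles $\pm\pi/4$, on which $\Re z^2=4\delta\Re z-4\delta^2$. For $\psi$ use the rays from $\delta$ at the angles $\pm3\pi/4$, on which $\Re w^2=2\delta\Re w-\delta^2$. For $s=r-2\delta R$ with $r\ge0$ we get
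\[
\Re(-Rz^2-sz)\le-2\delta r,\qquad\Re(Rw^2+sw)\le\delta r.
\]
Since $S=\infty$, the functions $H_{\omega,0}$ and $1/H_{\omega,0}$ are integrable on the respective contours. So $|\phi_{\omega,x}(s)|\le Ce^{-2\delta r}$ and $|\psi_{\omega,x}(s)|\le Ce^{\delta r}$, uniformly in $R$. After conjugation the kernel is bounded by $Ce^{-\delta r}$, and Hadamard's inequality gives (iii).
\end{proof}

\section{Scaling limits of the CDRP with $(m,n)$-spiked boundary}\label{s:CDRP}

The results of Section~\ref{s:OY} allow arbitrary sequences of parameters, so they pass to limits of semi-discrete polymers. What we need is a multi-point form of the intermediate disorder limit stated in \cite{TV20}.

\begin{proposition}\label{PropID}
Consider the semi-discrete polymer with $\alpha=\beta$, whose first $m$ rows have the drifts $b$ and whose other rows have drift $-K-\frac12$. Let $M=\lfloor TK^2\rfloor$ and $X_K\to X$. As $K\to\infty$,
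\[
K^M\Zsd(M/K+X_K,m+M)\Rightarrow\Zc(T,X),
\]
jointly for finitely many pairs $(T,X)$ with $T>0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{ThmCDRP}]
Fix one CDRP together with $\theta$ and $\sigma$. We have
\[
(\ln\Gamma)'(K+z+\tfrac12)=\ln(K+z)+\frac1{24K^2}+O(K^{-3}).
\]
Hence, for the polymer of Proposition~\ref{PropID}, $W'_{M/K+X}+M\ln K$ converges near $\theta$ to the derivative of \eqref{defWc}. It follows that its parameter converges to that of the CDRP, that $\tau(x)-M/K\to X(x)$, and that $\tau(0)\to\infty$. By Proposition~\ref{PropID}, its profiles converge to those of the CDRP in finite dimensional distributions, jointly for several times.

Along the given sequence, let $K$ grow fast enough. We obtain an admissible sequence with limit $\omega$, which is regular if $\gamma>0$. For the time $T+2\sigma^3t_i$ the limit is $\omega+t_i$. So Proposition~\ref{PropOne} and the convergence of finite dimensional distributions in Theorems~\ref{ThmProfile} and \ref{ThmTime} hold for the CDRP. Proposition~\ref{PropLC} passes to weak limits, so it also holds for the CDRP, with $X$ in place of $\tau$. Tightness and convergence in total variation and of moments now follow as in Section~\ref{s:OY}.
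\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorUniform}]
Between the two families of parameters, $W''$ is strictly increasing and changes sign. So $\theta$ is well defined, and $|\omega|=1$. By compactness, every sequence with $\sigma\to\infty$ has a subsequence along which $\omega_\nu\to\omega$. There $h_\nu(0)$ converges to $F_{\omega,0}$ in total variation, by Theorems~\ref{ThmProfile} and \ref{ThmCDRP}. So does $F_{\omega_\nu,0}$, by Lemma~\ref{LemKernel} and log-concavity. This proves the uniform statement.

Conversely, let $|\omega|=1$ and take the sequence provided by Theorem~\ref{ThmProfile} with the endpoint $\tau(0)$. Its $\theta$ is the canonical one, and the ratio of its $\sigma$ to the canonical one tends to $1$. So $F_{\omega,0}$ occurs as a limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropID}]
We build the Brownian motions from the white noise, as in \cite{Nic21,GRSS25}:
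\[
B_{m+j}(s)+(K+\tfrac12)s=K\,\xi\big([(j-1)/K^2,j/K^2]\times[-j/K,s-j/K]\big).
\]
Under this coupling we prove convergence in probability for each $(T,X)$, which gives the joint statement.

Put $\tau=M/K+X_K$. For $0<y<\tau$ let
\[
Z_0^K(y)=\Zc_0(y),\qquad U_K(y)=K^MZ(y,m+1;\tau,m+M).
\]
For $y\le0$ with $j=\lfloor K|y|\rfloor+1\le M$ let
\[
Z_0^K(y)=K^jZ(n,m+j),\qquad U_K(y)=K^{M-j+1}Z(0,m+j;\tau,m+M),
\]
with $Z_0^K(y)=0$ if $n=0$. Set both functions to zero for all other $y$. Splitting each path at the point where it enters the Brownian part of the last $M$ rows gives
\begin{equation}\label{split}
K^M\Zsd(\tau,m+M)=\int Z_0^K(y)U_K(y)\,\d y.
\end{equation}
If $m=n=0$, the left-hand side is simply $U_K(0)$.

We claim that $U_K(y)\to U(y)$ in $L^2$, where $U(y)$ is the solution of \eqref{she} at $(T,X)$ started from $\delta_y$. Let $L$ be the number of rows and $t$ the length of time used by $U_K(y)$. Then $L/K^2\to T$ and $t-L/K\to X-y$. We have $\EE U_K(y)=\rho(t)$, where $\rho$ is the gamma density with shape $L$ and rate $K$. The function $\rho(L/K+\cdot)$ converges to the heat kernel $\mathsf p_T$. For every $A$, it is at most $C_Ae^{-A|\cdot|}$ when $K$ is large.

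Let $\varphi$ be smooth with compact support, and tilt the measure by $\exp(\xi(\varphi)-\|\varphi\|_2^2/2)$. By the Cameron--Martin formula, this multiplies $\EE U_K(y)$ by the average, over uniformly distributed jump times, of the exponential of the added drift along the path. The jump times are uniform order statistics. So the rescaled path converges to a Brownian bridge $\mathsf b$ from $(0,y)$ to $(T,X)$, and the tilted mean converges to
\[
\mathsf p_T(X-y)\,\EE\exp\int_0^T\varphi(s,\mathsf b(s))\,\d s.
\]
By the chaos expansion, this is the tilted mean of $U(y)$.

The second moment formula of \cite[Section 5.2]{BC14} states that $\EE U_K(y)^2$ is the integral of
\[
\frac1{(2\pi\I)^2}\frac{z_1-z_2}{z_1-z_2-1}\prod_{i=1}^2(1+z_i/K)^{-L}e^{tz_i}
\]
over vertical lines with $\Re z_1-1>\Re z_2>-K$. Equivalently,
\[
\EE U_K(y)^2=\rho(t)^2+\int_0^\infty e^\lambda\rho(t-\lambda)\rho(t+\lambda)\,\d\lambda.
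\]
This converges to $\mathsf p_T(X-y)^2\big(1+\int_0^\infty e^{\lambda-\lambda^2/T}\d\lambda\big)$, which equals $\EE U(y)^2$ \cite{BC95}. The tilting factors span a dense subspace of $L^2$. So $U_K(y)$ converges weakly and its norm converges, which proves the claim.

By \eqref{donsker} for the transposed array, $Z_0^K\Rightarrow\Zc_0$ locally uniformly away from $0$. These functions are independent of $\xi$, and we realize this convergence almost surely, keeping the $n\times m$ array fixed. Given this array, summing the means of the path weights shows that the conditional mean of $Z_0^K(y)$ is at most $Ce^{C|y|}$, uniformly in large $K$. Also $\EE U_K(y)\le C_Ae^{-A|y|}$ for every $A$ and large $K$. For $L\ge M/2$ this is the bound on $\rho$ above. For $L<M/2$ it follows from $\rho(t)\le Ke^{-cK^2}$ and $|y|\le TK$. Dominated convergence now shows that \eqref{split} converges in probability to $\int\Zc_0(y)U(y)\,\d y=\Zc(T,X)$.
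\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AOW19} T.~Assiotis, N.~O'Connell, J.~Warren. Interlacing diffusions. \emph{S\'eminaire de Probabilit\'es L}, Springer, 2019.
\bibitem{BBP05} J.~Baik, G.~Ben Arous, S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).
\bibitem{BCD21} G.~Barraquand, I.~Corwin, E.~Dimitrov. Fluctuations of the log-gamma polymer free energy with general parameters and slopes. \emph{Probab. Theory Related Fields} 181 (2021); arXiv:2012.12316.
\bibitem{BKM24} J.~Baslingker, M.~Krishnapur, M.~Madiman. Log-concavity in one-dimensional Coulomb gases and related ensembles. arXiv:2412.15116.
\bibitem{BAC11} G.~Ben Arous, I.~Corwin. Current fluctuations for TASEP: a proof of the Pr\"ahofer--Spohn conjecture. \emph{Ann. Probab.} 39 (2011).
\bibitem{BC95} L.~Bertini, N.~Cancrini. The stochastic heat equation: Feynman--Kac formula and intermittence. \emph{J. Stat. Phys.} 78 (1995).
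\bibitem{BC14} A.~Borodin, I.~Corwin. Macdonald processes. \emph{Probab. Theory Related Fields} 158 (2014).
\bibitem{BCF14} A.~Borodin, I.~Corwin, P.~Ferrari. Free energy fluctuations for directed polymers in random media in $1+1$ dimension. \emph{Comm. Pure Appl. Math.} 67 (2014).
\bibitem{BCFV15} A.~Borodin, I.~Corwin, P.~Ferrari, B.~Vet\H o. Height fluctuations for the stationary KPZ equation. \emph{Math. Phys. Anal. Geom.} 18 (2015).
\bibitem{BG16} A.~Borodin, V.~Gorin. Moments match between the KPZ equation and the Airy point process. \emph{SIGMA} 12 (2016).
\bibitem{BP08} A.~Borodin, S.~P\'ech\'e. Airy kernel with two sets of parameters in directed percolation and random matrix theory. \emph{J. Stat. Phys.} 132 (2008).
\bibitem{BL76} H.~Brascamp, E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22 (1976).
\bibitem{CC24} M.~Cafasso, T.~Claeys. Biorthogonal measures, polymer partition functions, and random matrices. arXiv:2401.10130.
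\bibitem{CFP12} I.~Corwin, P.~Ferrari, S.~P\'ech\'e. Universality of slow decorrelation in KPZ growth. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48 (2012).
\bibitem{CS10} M.~Cule, R.~Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4 (2010).
\bibitem{DOV22} D.~Dauvergne, J.~Ortmann, B.~Vir\'ag. The directed landscape. \emph{Acta Math.} 229 (2022).
\bibitem{DW08} A.~Dieker, J.~Warren. Determinantal transition kernels for some interacting particles on the line. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008).
\bibitem{Dim24} E.~Dimitrov. Airy wanderer line ensembles. arXiv:2408.08445.
\bibitem{GRSS25} S.~Groathouse, F.~Rassoul-Agha, T.~Sepp\"al\"ainen, E.~Sorensen. Jointly invariant measures for the Kardar--Parisi--Zhang equation. arXiv:2309.17276.
\bibitem{IMS22} T.~Imamura, M.~Mucciconi, T.~Sasamoto. Solvable models in the KPZ class: approach through periodic and free boundary Schur measures. arXiv:2204.08420.
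\bibitem{Joh08} K.~Johansson. On some special directed last-passage percolation models. \emph{Contemp. Math.} 458 (2008).
\bibitem{KPZ86} M.~Kardar, G.~Parisi, Y.-C.~Zhang. Dynamic scaling of growing interfaces. \emph{Phys. Rev. Lett.} 56 (1986).
\bibitem{Nic21} M.~Nica. Intermediate disorder limits for multi-layer semi-discrete directed polymers. \emph{Electron. J. Probab.} 26 (2021).
\bibitem{OSZ14} N.~O'Connell, T.~Sepp\"al\"ainen, N.~Zygouras. Geometric RSK correspondence, Whittaker functions and symmetrized random polymers. \emph{Invent. Math.} 197 (2014).
\bibitem{OY01} N.~O'Connell, M.~Yor. Brownian analogues of Burke's theorem. \emph{Stochastic Process. Appl.} 96 (2001).
\bibitem{QS23} J.~Quastel, S.~Sarkar. Convergence of exclusion processes and the KPZ equation to the KPZ fixed point. \emph{J. Amer. Math. Soc.} 36 (2023).
\bibitem{Sep12} T.~Sepp\"al\"ainen. Scaling for a one-dimensional directed polymer with boundary conditions. \emph{Ann. Probab.} 40 (2012).
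\bibitem{TV20} Zs.~Talyig\'as, B.~Vet\H o. Borodin--P\'ech\'e fluctuations of the free energy in directed random polymer models. \emph{J. Theoret. Probab.} 33 (2020); arXiv:1809.09869.
\bibitem{Vir20} B.~Vir\'ag. The heat and the landscape I. arXiv:2008.07241.
\bibitem{War07} J.~Warren. Dyson's Brownian motions, intertwining and interlacing. \emph{Electron. J. Probab.} 12 (2007).
\bibitem{Wu23} X.~Wu. The KPZ equation and the directed landscape. arXiv:2301.00547.
\bibitem{Wu24} X.~Wu. Applications of optimal transport to Dyson Brownian motions and beyond. Preprint, 2024.
\bibitem{Zha25} X.~Zhang. Convergence from the log-gamma polymer to the directed landscape. Preprint, 2025.
\end{thebibliography}

\end{document}
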